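# Lipschitz Tie-Breaking in Polynomial Time for Multiparametric Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

A degenerate multiparametric linear program has many optimisers, and a tie-breaking rule picks one for each parameter. The lexicographic and minimum-norm rules make this choice continuous, but its Lipschitz constant can exceed by any factor the Lipschitz constant $\Lambda$ of the optimal set itself. This paper treats rational problems with $d$ right-hand side parameters ranging over a polytope, bounded optimal sets and $n$ outputs of interest. We give a deterministic rule that, given a bound $\Lambda_0\ge\Lambda$, selects exactly optimal outputs with Lipschitz constant $O(n^6d^3)\Lambda_0$, whatever the number and conditioning of the constraints. Underestimating $\Lambda$ costs only a squared logarithmic factor. The selection is evaluated exactly, in polynomial time, at every parameter with a finite binary expansion. We also prove that polynomial dependence on $n$ is unavoidable: there are problems with only two parameters in which every selection has Lipschitz constant $\Omega(n^{1/6})\Lambda$. Consequently, a Lipschitz map from the square to the compact convex subsets of Hilbert space need not have a Lipschitz selection.

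*Key words:* Parametric Programming, Degeneracy, Lipschitz Selection, Computational Complexity

## 1 Introduction

A predictive controller for a constrained linear system with a $1$- or $\infty$-norm cost solves a multiparametric linear program (mpLP) whose parameter is the state [2]. If the optimal input is not unique, a careless choice makes the actuators chatter. Jones, Kerrigan and Maciejowski [11] showed that lexicographic perturbation gives a continuous choice, and Spjøtvold, Tøndel and Johansen [19] obtained one by minimising a norm over the optimal set. Selection by a secondary criterion continues to be studied [9].

Continuity alone does not prevent chattering. The response of the input to measurement noise is governed by the Lipschitz constant, or *gain*, of the control law. The natural benchmark is the rate $\Lambda$ at which the set of optimal inputs moves with the state. A controller with memory achieves this rate by always moving to the nearest optimal input. In contrast, both rules above can have arbitrarily large gain when $\Lambda\le\sqrt2$ (Section 6). This paper asks whether a state feedback with gain comparable to $\Lambda$ can be evaluated efficiently, and how large a loss is unavoidable.

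The best general existence result comes from the Steiner point, which averages the maximisers of all linear functions over a convex set. For $n$ outputs it has gain $O(\sqrt n)\Lambda$, and this order is optimal for selectors defined on all convex bodies [18]. However, it is a high-dimensional integral. Algorithms that use it [1, 3] must in general estimate it from random samples, at a cost polynomial in the inverse of the accuracy. Fefferman and Shvartsman [6] characterise when Lipschitz selections exist. The related algorithms of [5] process an explicit finite list of sets in fixed dimension. The Lipschitz algorithms of [14] are randomised and give approximate solutions to particular graph problems. We know of no earlier rule for general mpLPs that is deterministic, exact and polynomial-time, and whose gain is within a polynomial factor of $\Lambda$.

The first main result, Theorem 10, gives such a rule for rational mpLPs with bounded optimal sets over a polytope of $d$ parameters. The user supplies any number $\Lambda_0>0$, and the gain is

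$$O(n^6d^3)\,\bigl(1+\log_+(\Lambda/\Lambda_0)\bigr)^2\max\{\Lambda,\Lambda_0\}.$$

The rule is evaluated pointwise, exactly at parameters with finite binary expansions, and it enumerates no regions. The selection is not claimed to have finitely many affine pieces, and the constants have not been tuned for practical use.

The second main result, Theorem 12, concerns the unavoidable loss. With one parameter there is always a selection of gain $\Lambda$ [8]. The lower bounds in [18] let the set range over all convex bodies, so they leave room for a bound that depends on $d$ alone. We show that none exists: two parameters already force a loss of order $n^{1/6}$. For outputs measured in the $1$-norm, an unbounded loss can be deduced from [17] using parallel affine subspaces. Such subspaces cause no loss in the Euclidean norm used here, and our construction is instead based on a vehicle towing a chain of trailers.

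Section 2 states the problem. Section 3 develops the geometric tools, and Section 4 presents and analyses the rule. Section 5 proves the lower bound, and shows that $\Lambda$ cannot be replaced by the gain of the best selection unless $\mathrm{NP}=\mathrm{RP}$. Section 6 returns to control.

### Notation

The norm $\|\cdot\|$ is Euclidean, $\operatorname{dist}$ is the associated distance from a point to a set, and $d_H$ is the Hausdorff distance. Sums and multiples of sets are Minkowski sums and dilations. Logarithms are to base two, and $\log_+t=\log\max\{1,t\}$.

## 2 Preliminaries

Consider the mpLP

$$\min_z\{c^Tz \mid Az\le b+E\theta\},\qquad \theta\in\Theta\subseteq[0,1]^d, \tag{1}$$

with *output* $x=Cz\in\mathbb R^n$. The matrix $C$ may be the identity, or it may extract the first control input. We assume throughout that the data are rational, that $\Theta$ is a polytope given as a rational polyhedron or a projection of one, and that the optimal set $Z(\theta)$ is nonempty and bounded for all $\theta\in\Theta$. Containment in the unit cube is only a normalisation. Write $F(\theta)\triangleq CZ(\theta)$.

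**Definition 1** *A* selection *is a map $f$ with $f(\theta)\in F(\theta)$ for all $\theta\in\Theta$. Its* gain *is its Lipschitz constant. The number $\Lambda$ is the least constant such that $d_H(F(\theta),F(\theta'))\le\Lambda\|\theta-\theta'\|$ on $\Theta$.*

**Theorem 2** [4] *Let $A$ be an integer matrix with $N$ columns and all subdeterminants at most $\Delta$ in absolute value. If $\min\{c^Tz\mid Az\le b\}$ and $\min\{c^Tz\mid Az\le b'\}$ are both finite, then every optimiser of the first is within $\infty$-distance $N\Delta\|b-b'\|_\infty$ of an optimiser of the second.*

Hence $\log_+\Lambda$ is bounded by a polynomial in the encoding length of the problem. We extend $F$ to the whole cube by composing it with the Euclidean projection onto $\Theta$, which leaves $\Lambda$ unchanged. Linear and convex quadratic programs with rational data can be solved exactly in polynomial time [13], so this projection can be computed.

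## 3 Deep Optimisers

The rules of [11, 19] typically select a boundary point of $F(\theta)$, and such a point can slide quickly along the boundary. We will instead keep the selection away from the relative boundary, in the following sense.

**Definition 3** *Let $F$ be a compact convex set, $y\in F$ and $\omega\in[0,1]$. A point $x$* has weight $\omega$ on $y$ *(in $F$) if $x\in\omega y+(1-\omega)F$. It is* $\tau$-deep *in $F$ if it has weight $\tau$ on every $y\in F$.*

Three consequences of convexity will be used freely. A weight can always be decreased. A weight in a convex subset of $F$ is also a weight in $F$. If $x$ has weight $\omega$ on $y$ and $y$ has weight $\omega'$ on $y'$, then $x$ has weight $\omega\omega'$ on $y'$.

### 3.1 Centred Projection

The first lemma uses the rounding procedure of Lenstra [16].

**Lemma 4** *Let $S\subset\mathbb R^n$ be a rational linear image of a nonempty rational polytope given by inequalities. A point $\operatorname{cen}S$ that is $1/(4n)$-deep in $S$ can be computed deterministically in polynomial time.*

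**PROOF.** Let $k=\dim S$. By linear programming, find $k+1$ affinely independent points of $S$ that are images of vertices. While some barycentric coordinate with respect to these points exceeds $2$ on $S$, replace the corresponding point by the image of a vertex maximising that coordinate. Each replacement more than doubles the volume of the simplex. The squared volumes are rationals of polynomial length, so there are polynomially many replacements.

At termination, every $y\in S$ has barycentric coordinates at most $2$. The centroid therefore has weight $1/(2k+2)\ge1/(4n)$ on $y$. $\square$

**Definition 5** *Let $F=F(\theta)$, $m\in\mathbb R^n$ and $\rho>0$. Suppose that $S=\{y\in F\mid\|y-m\|_\infty\le\rho/n\}$ is nonempty, and put $q=\operatorname{cen}S$. The* centred projection *of $m$ onto $F$ with radius $\rho$ is the point of $(q+F)/2$ nearest to $m$.*

**Lemma 6** *The centred projection $x$ lies in $F$ and has the following properties.*

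1. *$\|x-m\|\le\rho$.*
2. *$(x-m)^T(y-x)\ge-\rho^2$ for all $y\in F$.*
3. *If $\operatorname{dist}(m,F)\le\rho/(2n)$, then $x$ exists, and on each $y\in F$ it has weight*
$$\frac{\rho}{16n^2(\rho+\|y-x\|)}.$$

**PROOF.** The set $(q+F)/2$ lies in $F$ and contains $q$. Hence both $\|x-m\|$ and $\|x-q\|$ are at most $\|q-m\|\le\rho$. Optimality of $x$ gives $(x-m)^T\bigl((q+y)/2-x\bigr)\ge0$, so

$$(x-m)^T(y-x)\ge-(x-m)^T(q-x)\ge-\rho^2 .$$

For the third claim, let $y_0$ be the point of $F$ nearest to $m$. It lies in $S$, and $\|y-y_0\|\le\|y-m\|\le\rho+\|y-x\|$. With $t=\rho/\bigl(2n(\rho+\|y-x\|)\bigr)$, the point $y_t=y_0+t(y-y_0)$ also lies in $S$. Now $x$ has weight $1/2$ on $q$, the point $q$ has weight $1/(4n)$ on $y_t$, and $y_t$ has weight $t$ on $y$. $\square$

### 3.2 From Approximate to Exact Depth

Depth is not stable under small changes of a thin set, so information about nearby parameters gives only approximate statements. The next lemma converts these into exact depth, without reference to how thin the set is.

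**Lemma 7** *Let $K$ be a compact convex set containing the origin in an $n$-dimensional Euclidean space, and let $H>0$. Suppose that for every $y\in K$ there is a $z\in K$ with*

$$\|(n+1)y+Hz\|\le\|y\|. \tag{2}$$

*Then the origin is $(1+H)^{-n}$-deep in $K$.*

**PROOF.** We use induction on $n$. The claim is trivial if $K=\{0\}$, which covers $n=0$. Otherwise let $y_1\in K$ have maximal norm $R$, put $e=y_1/R$, and let $z_1$ correspond to $y_1$ in (2). The vector $Hz_1$ has component at most $-nR$ along $e$, and its component orthogonal to $e$ has norm at most $R$. In particular, $H\ge n$.

For $\|w\|\le R$, choose $t(w)$ so that $w+t(w)\perp e$, as follows. If $e^Tw\le0$, it is a multiple of $y_1$ with coefficient in $[0,1]$. Otherwise it is a multiple of $Hz_1$ with coefficient in $[0,\|w\|/(nR)]$. In both cases

$$t(w)\in(H/n)K,\qquad\|w+t(w)\|\le(1+1/n)\|w\|. \tag{3}$$

Let $K'=K\cap e^\perp$. Given $y\in K'$, take $z$ from (2) and set $w=(n+1)y+Hz$. The vector $Hz+t(w)$ is orthogonal to $e$ and lies in $(1+1/n)HK$, so it equals $(1+1/n)Hz'$ for some $z'\in K'$. By (2) and (3), $\|ny+Hz'\|\le\|y\|$. Thus $K'$ satisfies the hypothesis in dimension $n-1$, and the origin is $(1+H)^{-(n-1)}$-deep in $K'$.

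Finally, for any $y\in K$, the point $(y+t(y))/(1+H/n)$ lies in $K'$ and has weight $1/(1+H)$ on $y$. Multiplying the weights completes the proof. $\square$

## 4 Lipschitz Parametric Programming

The selection is built by interpolation on a hierarchy of grids, in the manner of a Faber–Schauder expansion. Each level changes the slope by a bounded amount. The difficulty is to keep the sum over infinitely many levels bounded.

### 4.1 The Rule

Let $M$ be the least power of two with $M\ge512n^3d$, and put

$$D_j\triangleq5n(j+1)^2\log M,\qquad j\ge-1 .$$

For a mesh size $h$ with $1/h$ an integer, the hyperplanes $\theta_i\in h\mathbb Z$ and $\theta_i-\theta_j\in h\mathbb Z$ cut the cube into the Freudenthal triangulation [7]. Each simplex has diameter $\sqrt d\,h$, and its vertices form a path with one step of length $h$ in each coordinate direction. Consequently, if the values of a real affine function at these vertices differ by at most $\beta$, its gradient has norm at most $\sqrt d\,\beta/h$.

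For $k\ge1$, let $\mathcal T_k$ be the triangulation with $h=M^{-k}$. Each one refines its predecessor. A vertex of $\mathcal T_k$ is *new at level $k$* if $k=1$ or if it is not a vertex of $\mathcal T_{k-1}$.

Let $f_0$ be the constant map $\operatorname{cen}F(0)$. For $k\ge1$, let $f_k$ be affine on each simplex of $\mathcal T_k$. It agrees with $f_{k-1}$ at vertices that are not new, and it is given by Algorithm 1 at new ones.

---

**Algorithm 1** Value at a vertex $v$ that is new at level $k$

1. Obtain $m$ by rounding each coordinate of $f_{k-1}(v)$ down to a multiple of $2^{-k}M^{-k}\Lambda_0/n$. Set $j\leftarrow0$.
2. Let $x$ be the centred projection of $m$ onto $F(v)$ with radius $4nd\,2^j\Lambda_0M^{1-k}$.
3. If $x$ exists and has weight $4n2^{-D_j}$ on $\operatorname{cen}F(v)$, return $f_k(v)=x$. Otherwise set $j\leftarrow j+1$ and go to Step 2.

---

The final value of $j$ is the *index* of $v$. By Lemma 4, a value with index $j$ is $2^{-D_j}$-deep in $F(v)$.

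The following quantities are used only in the analysis. Let $J$ be the least $j\ge0$ with $2^j\Lambda_0\ge\Lambda$, and put

$$D\triangleq D_J,\qquad\gamma\triangleq4ndM2^J\Lambda_0,\qquad\rho_k\triangleq\gamma M^{-k}.$$

Thus $\rho_k$ is the radius used at level $k$ when $j=J$. A level is *regular* if Algorithm 1 stops with index at most $J$ at all of its new vertices.

For every $k\ge0$,

$$\|\theta-\theta'\|\le\sqrt d\,M^{-k}\quad\Longrightarrow\quad d_H(F(\theta),F(\theta'))\le\frac{\rho_{k+1}}{4n}. \tag{4}$$

By (4) and convexity, $f_{k-1}(v)$ is within $\rho_k/(4n)$ of $F(v)$. The rounding error is at most $2^{-k}M^{-k}\Lambda_0\le2^{-k}\rho_k/(4n)$. Therefore

$$\operatorname{dist}(m,F(v))\le\rho_k/(2n), \tag{5}$$

and Lemma 6(3) applies to the trial $j=J$. Moreover, any candidate $x$ from a trial $j\le J$ satisfies $\|x-f_{k-1}(v)\|\le2\rho_k$. At a regular level it follows that

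$$\|f_k(\theta)-f_{k-1}(\theta)\|\le2\rho_k\quad\text{for all }\theta\in[0,1]^d. \tag{6}$$

### 4.2 Bounding the Gain

In a direction in which $F(\theta)$ is narrow compared with $\rho_k$, the slope is bounded automatically. In a direction in which it is very long, depth forces the corrections to be negligible. Only $O(D)$ levels lie between these two regimes.

**Lemma 8** *If levels $1,\dots,l$ are regular, then $f_l$ has Lipschitz constant at most $4\sqrt{nd}\,D\gamma$.*

**PROOF.** Fix $\theta$ in the interior of a simplex of $\mathcal T_l$. For $1\le k\le l$, let $\sigma_k\in\mathcal T_k$ contain $\theta$ and let $G_k$ be the Jacobian of $f_k$ on $\sigma_k$. Put $G_0=0$. It suffices to bound $\|G_l\|$.

By John's theorem [10], there is an origin-centred ellipsoid $\mathcal E$, possibly degenerate, with $\mathcal E\subseteq F(\theta)-F(\theta)\subseteq\sqrt n\,\mathcal E$. Let $e$ be one of $n$ orthonormal axes of $\mathcal E$, and let $a\ge0$ be the corresponding semi-axis length. Then $ae\in F(\theta)-F(\theta)$, and the width of $F(\theta)$ along $e$ is at most $\sqrt n\,a$.

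*Levels with $\rho_k\ge a$.* By (4), the values of $e^Tf_k$ at the vertices of $\sigma_k$ differ by at most $\sqrt n\,a+\rho_{k+1}/2\le2\sqrt n\,\rho_k$. Hence

$$\|e^TG_k\|\le2\sqrt{nd}\,\gamma. \tag{7}$$

*Levels with $\rho_k<a$.* Let $v$ be a new vertex of $\sigma_k$, and put $x=f_k(v)$ and $\delta=x-m$. By Lemma 6(2), $\delta^T(y-x)\ge-\rho_k^2$ on $F(v)$. Since $x$ is $2^{-D}$-deep, each $y\in F(v)$ has a partner $y'\in F(v)$ with $y-x=-(2^D-1)(y'-x)$. This gives $\delta^T(y-x)\le(2^D-1)\rho_k^2$.

Thus $\delta^Ty$ varies by at most $2^D\rho_k^2$ over $F(v)$. By (4) and $\|\delta\|\le\rho_k$, it varies by at most $2^{D+1}\rho_k^2$ over $F(\theta)$. Consequently

$$|e^T\delta|\le\rho_k\min\{1,\,2^{D+1}\rho_k/a\}.$$

The map $f_k-f_{k-1}$ is affine on $\sigma_k$. It equals $\delta$ plus a rounding error at each new vertex and vanishes at the others. Therefore

$$\|e^T(G_k-G_{k-1})\|\le2\sqrt d\,\gamma\left(\min\{1,\,2^{D+1}\rho_k/a\}+2^{-k}\right). \tag{8}$$

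Over these levels the minima sum to at most $\sum_{t\ge0}\min\{1,2^{D+1-t}\}=D+3$.

Apply (7) at the last level $k\le l$ of the first kind, or start from $G_0=0$ if there is none. Adding (8) for the remaining levels gives

$$\|e^TG_l\|\le2\sqrt d\,\gamma(\sqrt n+D+4)\le4\sqrt d\,D\gamma .$$

Summing squares over the $n$ axes proves the lemma. $\square$

### 4.3 Preserving Depth

Comparing each level only with the previous one would lose a fixed factor of depth per level. Lemma 7 lets us use all earlier levels at once.

**Lemma 9** *Every level is regular.*

**PROOF.** Suppose that all levels before $l$ are regular, and let $v$ be new at level $l$. Let $x$ be the candidate of trial $J$, which exists by (5). It is enough to show that $x$ is $4n2^{-D}$-deep in $F(v)$, since it then passes the test. Translate the output space so that $x=0$. By (6) and the sentence preceding it,

$$\|f_k(v)\|\le\sum_{i=k+1}^l2\rho_i\le3\rho_{k+1},\qquad0\le k<l. \tag{9}$$

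*Step 1: transferring weights.* For $1\le k<l$, choose a simplex of $\mathcal T_k$ containing $v$, and a vertex $u_k$ of it whose barycentric coordinate at $v$ is at least $1/(2d)$. Put $u_0=0$. For $y\in F(v)$, let $y_k$ be the nearest point of $F(u_k)$. We claim the following for $0\le k<l$.

> (∗) If $f_k(u_k)$ has weight $\omega$ on $y_k$ in $F(u_k)$, then $F(v)$ contains a point of norm at most $4\rho_{k+1}$ that has weight $\omega/(2d)$ on $y$.

Indeed, $f_k(v)$ is then a convex combination of points from sets $F(u)$ with $\|u-v\|\le\sqrt d\,M^{-k}$, in which $y_k$ has coefficient at least $\omega/(2d)$. Replace $y_k$ by $y$, and replace each other point by its nearest point in $F(v)$. By (4), the combination moves by at most $\rho_{k+1}/4$, and (9) gives (∗).

*Step 2: reduction to a ball.* Let $k_0$ be the largest $k\in\{1,\dots,l-1\}$ for which $u_k$ has index less than $J$, or $k_0=0$ if there is none. In either case $f_{k_0}(u_{k_0})$ is $2^{-D_{J-1}}/(4n)$-deep in $F(u_{k_0})$. Define

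$$K\triangleq\{y\in F(v)\mid\|y\|\le4\rho_{k_0+1}\}.$$

By (∗), for each $y\in F(v)$ some point of $K$ has weight $2^{-D_{J-1}}/(8nd)$ on $y$.

*Step 3: approximate reflections.* Let $k_0<k<l$ and $y\in F(v)$, and put $W=6ndD$. Lemma 8 gives $\|f_k(v)-f_k(u_k)\|\le4ndD\rho_k$. Together with (4) and (9), this yields

$$\rho_k+\|y_k-f_k(u_k)\|\le\|y\|+W\rho_k .$$

The vertex $u_k$ has index $J$ and was new at some level $k'\le k$. Lemma 6(3) applies to it with radius $\rho_{k'}\ge\rho_k$, and the weight given there increases with the radius. By (∗), there is a $y'\in F(v)$ with

$$\|\omega y+(1-\omega)y'\|\le4\rho_{k+1},\qquad\omega=\frac{\rho_k}{32n^2d\,(\|y\|+W\rho_k)}. \tag{10}$$

For $k=l$, Lemma 6(3) applied to $x$ itself gives (10) with zero in place of $4\rho_{k+1}$.

*Step 4: exact depth.* Given $y\in K$, let $k$ be the first level before $l$ with $W\rho_k\le\|y\|$, or $k=l$ if there is none. Since $W>4$, we have $k>k_0$. Also $\|y\|<W\rho_{k-1}=WM\rho_k$, so the weight in (10) satisfies

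$$(n+1)/\omega\le128n^3d\,WM\le M^3D-1\triangleq H.$$

If $k<l$, then $1/\omega\le64n^2d\,\|y\|/\rho_k$, and hence

$$\frac{n+1}{\omega}\,4\rho_{k+1}\le\frac{512n^3d}{M}\,\|y\|\le\|y\|.$$

If $k=l$, the error in (10) is zero. In both cases the point

$$z=\frac{(n+1)(1-\omega)}{H\omega}\,y'\in F(v)$$

satisfies (2). It lies in $K$, because $\|z\|\le(n+2)\|y\|/H\le\|y\|$. By Lemma 7, the origin is $(M^3D)^{-n}$-deep in $K$.

By Step 2, $x$ is therefore $2^{-D_{J-1}}(8nd)^{-1}(M^3D)^{-n}$-deep in $F(v)$. Since $32n^2d\le M$ and $\log D\le\log M+2J$, we have

$$\log\bigl(32n^2d\,(M^3D)^n\bigr)\le5n\log M+2nJ\le5n(2J+1)\log M=D_J-D_{J-1}.$$

The depth is thus at least $4n2^{-D}$, as required. $\square$

**Theorem 10** *There are an absolute constant $C_0$ and a deterministic algorithm with the following property. For every mpLP (1) satisfying the assumptions of Section 2 and every rational $\Lambda_0>0$, there is a selection $f$ with gain at most*

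$$C_0\,n^6d^3\,\bigl(1+\log_+(\Lambda/\Lambda_0)\bigr)^2\max\{\Lambda,\Lambda_0\}. \tag{11}$$

*Given any $\theta\in\Theta$ whose coordinates are multiples of $2^{-p}$, the algorithm returns $f(\theta)$ exactly, together with an optimiser $z$ such that $Cz=f(\theta)$. Its running time is polynomial in $p$ and in the encoding lengths of the problem and of $\Lambda_0$.*

**PROOF.** By Lemma 9 and (6), the maps $f_k$ converge uniformly to a map $f$. By Lemma 8, its Lipschitz constant is at most

$$4\sqrt{nd}\,D\gamma=80\,n^{5/2}d^{3/2}M\log M\,(J+1)^2\,2^J\Lambda_0 .$$

This gives (11), because $M<1024n^3d$, $J\le1+\log_+(\Lambda/\Lambda_0)$ and $2^J\Lambda_0\le2\max\{\Lambda,\Lambda_0\}$. At a vertex $v$ of $\mathcal T_k$ we have $f(v)=f_k(v)\in F(v)$. The vertices are dense and $F$ is continuous with closed values, so $f$ is a selection.

The given $\theta$ is a vertex of a simplex $\sigma_l\in\mathcal T_l$, where $l=\max\{1,p\}$. Find the simplices $\sigma_1\supset\dots\supset\sigma_l$ by rounding and sorting coordinates. The values of $f$ at the vertices of $\sigma_k$ can be computed from those at the vertices of $\sigma_{k-1}$, or from $f_0$ when $k=1$. Hence at most $(d+1)l$ calls to Algorithm 1 suffice.

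Each call makes at most $J+1$ trials, a polynomial number by Theorem 2. A trial consists of applications of Lemma 4, linear programs and convex quadratic programs. The rounding in Step 1 bounds the length of their input by a fixed polynomial, so encoding lengths do not compound across levels. A final linear program finds $z$. $\square$

**Remark 11** *The map $f$ does not depend on $p$, and nothing is stored between evaluations. The algorithm does not need to know $\Lambda$. By Theorem 2, even an exponentially small $\Lambda_0$ keeps the logarithmic factor in (11) polynomial in the size of the problem.*

## 5 Limits on Tie-Breaking

### 5.1 Two Parameters Force a Polynomial Loss

The next theorem applies to every selection, however it is computed. Its proof uses the standard kinematics of a vehicle with trailers [15]. The key estimate bounds the sum of the squared turning speeds over all scales, much as in the travelling salesman theorem of [12].

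**Theorem 12** *For every integer $T\ge4$ there is an mpLP (1) with $\Theta=[0,1]^2$, $n=2T^3$ and $\Lambda\le15$, in which every selection has gain at least $\frac15(n/2)^{1/6}$.*

**PROOF.** We first construct a convex-valued map $Y$, and then approximate it by an mpLP.

*Construction.* Put $e(\varphi)=(\cos\varphi,\sin\varphi)$ and $\nu(\varphi)=(-\sin\varphi,\cos\varphi)$. For $j=1,\dots,T$, let $\nu_j=\nu(2\pi j/T)$. Let $w_j$ be the piecewise linear function on the circle that equals one at $2\pi j/T$ and zero at the other multiples of $2\pi/T$. Then $\sum_jw_j=1$ and $\sum_j|w_j'|\le T/\pi$.

Let $r_k=(100T)^{-k}$ for $k=1,\dots,T^2$. Given $\theta$ and angles $\varphi=(\varphi_k)$, form a chain of rods with joints

$$p_{T^2}=\theta,\qquad p_{k-1}=p_k-Tr_k\,e(\varphi_k).$$

Identify $\mathbb R^n$ with $\mathbb C^{T^2\times T}$ and define

$$X_{kj}(\theta,\varphi)\triangleq r_k\,w_j(\varphi_k)\exp(\mathrm i\,\nu_j^Tp_k/r_k).$$

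Let $Y(\theta)$ be the convex hull of the points $X(\theta,\varphi)$ over all $\varphi$. This set is compact.

*The map $Y$ is $8$-Lipschitz.* Move $\theta$ along a segment at unit speed. Starting from any $\varphi$, let the rods trail behind it according to the smooth differential equation

$$Tr_k\,\dot\varphi_k=\beta_k\triangleq\nu(\varphi_k)^T\dot p_k .$$

Then $\dot p_{k-1}=\dot p_k-\beta_k\nu(\varphi_k)$, so $\|\dot p_{k-1}\|^2=\|\dot p_k\|^2-\beta_k^2$. Hence $\|\dot p_k\|\le1$ and $\sum_k\beta_k^2\le1$.

If $w_j(\varphi_k)>0$, then $\|\nu_j-\nu(\varphi_k)\|\le2\pi/T$, and so $|\nu_j^T\dot p_k|\le|\beta_k|+2\pi/T$. At almost every time, therefore,

$$\sum_j|\dot X_{kj}|\le(1+1/\pi)|\beta_k|+2\pi/T .$$

Taking the Euclidean norm over the $T^2$ values of $k$ gives $\|\dot X\|\le1+1/\pi+2\pi<8$. Every generating point of $Y(\theta)$ is thus within $8\|\theta-\theta'\|$ of $Y(\theta')$, and the claim follows by convexity.

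*Two inequalities.* We have $\|p_k-\theta\|\le\sum_{i>k}Tr_i\le r_k/99$. Let $\eta=r_{T^2}/(4\sqrt T)$. Every $x$ within distance $\eta$ of $Y(\theta)$ satisfies, for all $k$,

$$\operatorname{Re}\sum_jx_{kj}\exp(-\mathrm i\,\nu_j^T\theta/r_k)\ge\frac{r_k}2,\qquad\sum_j|x_{kj}|\le2r_k. \tag{12}$$

Indeed, at the generating points the first expression is at least $r_k\cos(1/99)$ and the second equals $r_k$. These bounds pass to the convex hull, and a displacement of length $\eta$ changes either expression by at most $r_k/4$.

*Realisation as an mpLP.* Take the Freudenthal triangulation of the square with mesh $h\le\eta/13$. At each vertex $v$, choose a rational polytope $P_v$ with vertices $x_{vi}$ and $d_H(P_v,Y(v))\le h$. Consider

$$\min_{z\ge0}\Bigl\{\sum_{v,i}\bigl(v_1^2+v_2^2+(v_1-v_2)^2\bigr)z_{vi}\ \Bigm|\ \sum_{v,i}z_{vi}=1,\ \sum_{v,i}z_{vi}\,v=\theta\Bigr\},$$

with output $\sum_{v,i}z_{vi}x_{vi}$.

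Each of the three terms in the cost is minimal exactly when the corresponding quantity $v_1$, $v_2$ or $v_1-v_2$ is supported on the floor and ceiling of its mean in $h\mathbb Z$. All three conditions hold exactly when the sums $\sum_iz_{vi}$ are the barycentric coordinates $\lambda_v(\theta)$. Thus

$$F(\theta)=\sum_v\lambda_v(\theta)P_v,$$

and $d_H(F(\theta),Y(\theta))\le(1+8\sqrt2)h\le\eta$.

In each unit direction, the support function of $F(\theta)$ interpolates values that differ by at most $10h$ along axis-parallel edges. Therefore $\Lambda\le10\sqrt2<15$.

*Lower bound.* Let $f$ be a selection with finite gain $g$. Integration by parts in the direction $\nu_j$ gives

$$\Bigl|\int_\Theta f_{kj}\exp(-\mathrm i\,\nu_j^T\theta/r_k)\,d\theta\Bigr|\le r_k\Bigl(\int_\Theta|\partial_{\nu_j}f_{kj}|+\int_{\partial\Theta}|f_{kj}|\Bigr).$$

Summing over $j$ and using both parts of (12), we obtain

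$$\sum_j\int_\Theta|\partial_{\nu_j}f_{kj}|\ge\tfrac12-8r_k\ge\tfrac13 .$$

Almost everywhere, $\sum_{k,j}|\partial_{\nu_j}f_{kj}|^2\le\|\partial_1f\|^2+\|\partial_2f\|^2\le2g^2$. Sum over $k$ and apply the Cauchy–Schwarz inequality to the $T^3$ terms. This gives $T^2/3\le\sqrt{2T^3}\,g$, so $g\ge\sqrt T/5$. $\square$

For two parameters, the worst-case ratio of the best gain to $\Lambda$ therefore lies between the orders $n^{1/6}$ and $n^{1/2}$. We do not determine the exact exponent.

**Corollary 13** *There is a Hausdorff-Lipschitz map from $[0,1]^2$ to the nonempty compact convex subsets of $\ell_2$ that has no Lipschitz selection.*

**PROOF.** Let $F_i$ be the map of Theorem 12 with $T=16^i$. By (12), its values lie in the unit ball. The product $\prod_{i\ge1}2^{-i}F_i(\theta)$ is therefore compact and convex in the Hilbert sum of the output spaces, and it is $15$-Lipschitz. The $i$th component of any selection has gain at least $2^i/5$. $\square$

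### 5.2 Competing with the Best Selection

Some problems have selections with gain far below $\Lambda$, and Theorem 10 does not promise to find them. The following result shows that $\Lambda$ cannot be replaced in (11) by the least gain of a selection, unless $\mathrm{NP}=\mathrm{RP}$.

**Proposition 14** *Suppose that a polynomial-time algorithm, in the sense of Theorem 10, evaluates a selection of gain less than $1/\sqrt d$ whenever the mpLP has a constant selection. Then $\mathrm{NP}=\mathrm{RP}$.*

**PROOF.** Take a Boolean formula in conjunctive normal form with a unique satisfying assignment $\theta^*\in\{0,1\}^d$. After unit propagation, we may assume that every clause contains at least two distinct variables. Let $\Theta$ be the part of the cube on which the literals of each clause sum to at least one. It contains $\theta_0=(\frac12,\dots,\frac12)$.

With zero cost and auxiliary variables $0\le s_i\le\min\{\theta_i,1-\theta_i\}$, an mpLP represents

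$$F(\theta)=\Bigl\{x\Bigm|\|x-\theta\|_\infty\le\sum_i\min\{\theta_i,1-\theta_i\}\Bigr\}.$$

If $\theta\in\Theta$ rounds to $\theta^*$, then clearly $\theta^*\in F(\theta)$. Otherwise its rounding violates a clause, so the sum is at least one, and again $\theta^*\in F(\theta)$. A constant selection therefore exists.

Since $F(\theta^*)=\{\theta^*\}$, any selection of gain less than $1/\sqrt d$ satisfies $\|f(\theta_0)-\theta^*\|<1/2$. Rounding $f(\theta_0)$ recovers $\theta^*$. A polynomial-time method for finding unique satisfying assignments implies $\mathrm{NP}=\mathrm{RP}$ [20]. $\square$

## 6 Finite Horizon Optimal Control

Consider the system $\xi^+=\mathcal A\xi+\mathcal Bu$ with $d$ states and $n$ inputs, rational data, polytopic constraints and a finite horizon $1$- or $\infty$-norm cost. After scaling the state, the control problem has the form (1), with $\theta=\xi$ and the first input as output [2].

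Theorem 10 gives an optimal state feedback that can be evaluated in polynomial time at any digitally measured feasible state. The change in the input between two measurements is at most (11) times the change in the measurement. The horizon and the constraints enter this bound only through $\Lambda$, the rate at which the set of optimal inputs itself moves.

**Degenerate Example.** No such bound holds for the earlier rules. Take zero cost, as with a zone objective, and let $d=1$, $n=2$ and $0<\epsilon\le1/2$. Write $w=z+(2,\epsilon/2)$, let the output be $z$, and impose

$$|w_1|+\epsilon|w_2|\le1,\qquad\epsilon|w_1|+|w_2|\le1,\qquad\|w\|_\infty\le1-\theta,\qquad\theta\in[0,1].$$

Clipping the coordinates of $w$ preserves the first two constraints, so $\Lambda\le\sqrt2$.

For $0\le\theta\le\epsilon^2/2$, the lexicographically largest feasible point is $w=(1-\theta,\theta/\epsilon)$. The lexicographic rule therefore has gain at least $1/\epsilon$. By symmetry, this is so for either order of the variables and any choice of signs.

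The same point minimises $\|z\|$, because $-z=(1+\theta,\ \epsilon/2-\theta/\epsilon)$ is a nonnegative combination of the active normals $(1,0)$ and $(1,\epsilon)$. The minimum-norm rule thus also has gain at least $1/\epsilon$. The rule of Theorem 10, with $\Lambda_0=2$, has gain bounded independently of $\epsilon$.
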